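# Causal Architecture of Discrete-Time Renewal Processes Observed in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal states of a stationary discrete-time renewal process are known when its events are recorded without error. We identify them for every finite-mean interevent distribution and every informative memoryless measurement channel. A causal state is a holomorphic generating function of the observer's belief, taken modulo the minimal polynomial of the interevent distribution. If that distribution obeys no linear recurrence, the state is exactly the string of likelihood ratios since the last certain event, omitting times at which an event was already ruled out. For a power law seen through a binary symmetric channel with any error probability in $(0,1/2)$, this is almost surely the entire past. For finite output alphabets we determine exactly when there are finitely many causal states. For each interevent distribution, we also decide between countably many states and a continuum for all but at most countably many binary channels. The Simple Nonunifilar Source shows that noise can also simplify: at one deletion rate, available for part of its parameter range, its infinitely many causal states collapse to two.

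## I. Introduction

Renewal processes describe events separated by independent waiting times. Marzen and Crutchfield [1] found their causal states, the minimal sufficient statistics for prediction [2,3]. An optimal predictor need only count the steps since the last event. Distinct counts are distinct states unless the interevent distribution is "eventually $\Delta$-Poisson", in which case large counts merge modulo $\Delta$.

Real detectors miss events and report false ones. The count is then hidden, and the theorem does not say what to store instead. Its extensions to continuous time and to unifilar hidden semi-Markov processes [4,5] also assume that event times are observed.

Other work starts from a finite hidden Markov model. Blackwell [6] introduced the distribution of the observer's beliefs, and Jurgens and Crutchfield [7] studied its dimension. Closest to our question, Henter and Kleijn [8] gave an algebraic criterion under which noise gives a finite-state process infinitely many causal states. The related determinization problem for rational weighted automata is decidable [9,10]. These methods need a finite-dimensional model, which most renewal processes lack, including all those with power-law tails.

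We extend the theorem of Ref. [1] to every informative memoryless channel, assuming of the interevent distribution only a finite mean. There are three results:

- Theorem 1 gives the causal equivalence relation as a divisibility condition. The noiseless theorem is the case of monomials.
- Theorem 2 describes the states explicitly when the interevent distribution obeys no linear recurrence.
- Theorem 3 counts the states for finite output alphabets. It settles finiteness completely. It separates countable from continuous state sets except on a thin set of channels described there.

Section II fixes notation. Section III identifies the causal states and Sec. IV counts them; readers who want only the answer for binary detectors can turn to Table I. Section V works through the Simple Nonunifilar Source, and Sec. VI concludes. Proofs are in the appendices.

## II. Background

### A. Renewal Processes

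We write $X_{s:t}=X_s\cdots X_{t-1}$ and omit infinite indices. The hidden process $X$ is binary and stationary, and $X_t=1$ is an *event*. The numbers of $0$s between successive events are i.i.d. with distribution $F(n)$, $n\ge0$, and mean $\mu<\infty$. Put $w(n)=\sum_{j\ge n}F(j)$. Events occur at rate $1/(\mu+1)$.

Let $A_t$ be the number of consecutive $0$s just before time $t$. Let $B_t$ be the number of $0$s from time $t$ until the next event. Then:

$$\Pr(A_t=n)=\frac{w(n)}{\mu+1},\qquad \Pr(B_t=j\mid X_{:t})=\frac{F(A_t+j)}{w(A_t)} .$$

The *span* is $g=\gcd\{n+1:F(n)>0\}$. All events lie in one coset of $g\mathbb Z$. The probability $u(n)=\Pr(X_n=1\mid X_0=1)$ is positive for all large multiples $n$ of $g$.

### B. Measurement Channels

Given $X$, the outputs $Y_t$ are independent, with law $K_0$ if $X_t=0$ and $K_1$ if $X_t=1$. They take values in a standard Borel space, such as a finite set or $\mathbb R$. The process $(X,Y)$ is stationary and ergodic. We always assume that the channel is *informative*: $K_0\neq K_1$.

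Let $k_0,k_1$ be densities with respect to a common measure, and discard outputs at which both vanish. The *likelihood ratio* is

$$L(y)=k_1(y)/k_0(y)\in[0,\infty].$$

An output with $L=\infty$ certifies an event.

### C. Causal States

Two pasts $Y_{:0}$ are *causally equivalent* if they give the same conditional law of $Y_{0:}$. The classes are the *causal states* [2,3]. Conditional laws are defined only almost surely, so every statement about equivalence refers to a set of pasts of probability one.

As in Ref. [11], we work with the distribution $\nu$ of the causal state. The states are *finite* if $\nu$ has finite support, *countable* if it is purely atomic, and *continuous* if it has no atoms.

## III. Causal Architecture of Noisy Renewal Processes

An observer of $Y$ holds a belief about the hidden count. We encode it in a power series, and also record the resulting forecast of the next event:

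$$f_t(x)=\sum_{n:\,w(n)>0}\frac{\Pr(A_t=n\mid Y_{:t})}{w(n)}\,x^n,\qquad q_t(j)=\Pr(B_t=j\mid Y_{:t}).$$

Let $S$ be the shift on summable sequences, $(Sq)(j)=q(j+1)$.

**Lemma 1.** *Two pasts are causally equivalent if and only if they give the same $q_0$. Moreover $q_t=f_t(S)F$ and*

$$q_{t+1}\propto T_{Y_t}q_t,\qquad T_yq=k_0(y)\,Sq+k_1(y)\,q(0)\,F. \tag{1}$$

So we identify the causal state with $q_t$. The question is how much of the belief $f_t$ survives in $q_t$.

**Definition 1.** Let $V=\operatorname{span}\{S^nF:n\ge0\}$. The *order* of $F$ is $d=\dim V$. If $d<\infty$, the *minimal polynomial* $m$ is the monic polynomial of least degree with $m(S)F=0$. Its degree is $d$. If $d=\infty$, we set $m=0$.

Finite order means that $F$ obeys a linear recurrence with constant coefficients. It forces an exponential bound on the tail, so every power law has infinite order.

**Theorem 1.** *For every finite-mean $F$ and every informative memoryless channel, there are $R>1$ and a set of pasts of probability one with the following properties.*

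*(a) The series $f_0$ converges for $|x|<R$.*

*(b) Two pasts with series $f$ and $f'$ are causally equivalent if and only if $f-f'=mh$ for some $h$ holomorphic in $|x|<R$.*

At finite order, the causal state is therefore the list of values of $f_0$ at the roots of $m$, with derivatives at multiple roots. At infinite order it is $f_0$ itself.

Without noise, $f_0=x^n/w(n)$ for the observed count $n$. Part (b) then merges $n$ with $n'$ exactly when $F(n+j)/w(n)=F(n'+j)/w(n')$ for all $j$. This is the condition from which Ref. [1] obtains the eventually $\Delta$-Poisson class.

**Remark.** Infinite order alone does not make $f\mapsto f(S)F$ injective. Take $F(n)\propto\sum_{i\ge1}8^{-i}\lambda_i^n$ with $\lambda_i=1-2^{-i}$. This has finite mean and infinite order. Let $h=\sum h_nx^n$ be the Blaschke product with zeros $\lambda_i$. Its coefficients are real, $|h_n|\le1$, and $h(S)F=0$. So the distinct beliefs $w(n)(1\pm h_n)/(\mu+1)$ give the same forecast. Such $F$ are examples of the noncyclic vectors of Douglas, Shapiro, and Shields [12]. Part (a) shows that actual beliefs decay too quickly to differ in this way.

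At infinite order we can describe the states directly in terms of the observations.

**Definition 2.** Put $Z_t=L(Y_t)$ if $q_t(0)>0$. If $q_t(0)=0$, an event at $t$ is already ruled out, and $Z_t$ is a *blank*. The *record* of a past is $Z_{\tau:0}$, where $\tau$ is the last negative time with $Z_\tau=\infty$. If there is no such time, the record is $Z_{:0}$.

**Theorem 2.** *Suppose $F$ has infinite order.*

*(a) On a set of probability one, two pasts are causally equivalent if and only if they have the same record.*

*(b) Almost surely there are no blanks if $F(n)>0$ for all $n$, or if $g=1$ and $0<L<\infty$ everywhere. If, in either case, $L$ is also finite and one-to-one, then each causal state consists of a single past.*

Consider $w(n)=(n+1)^{-\gamma}$ with $\gamma>1$. Observed exactly, this process is predicted by one counter. Now flip each symbol with a probability in $(0,1/2)$, however small, or add i.i.d. Gaussian noise. Every output ever seen can then be recovered from the forecast, and so none can be discarded.

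The same holds for finite histories.

**Corollary 1.** *Suppose $F$ has infinite order and is everywhere positive. Suppose the output alphabet is finite and $L$ is finite and one-to-one. Then distinct words of length $M$ give distinct laws of the future. The entropy of the length-$M$ causal states thus equals the block entropy $H[Y_{0:M}]$.*

The law of $(X,Y)$ is invariant under time reversal. All of our results therefore apply to reverse-time causal states too, extending the second theorem of Ref. [1].

## IV. The Number of Causal States

We now take the output alphabet to be finite, and let $\Lambda$ be its set of likelihood ratios. If $\Lambda\subseteq\{0,\infty\}$, the outputs reveal $X$ and Ref. [1] applies. Otherwise we call the channel *noisy*.

**Definition 3.** For $F$ of finite order, write

$$G(x)=\sum_{n\ge0}F(n)x^{n+1}=\frac{N(x)}{D(x)}$$

in lowest terms, with $D(0)=1$. The *critical ratio* is $L_*=1/G(\infty)$, with $1/\infty=0$ and $1/0=\infty$.

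**Definition 4.** $F$ is *lattice Poisson* if $G(x)=cx^g/(1-(1-c)x^g)$ for some $c\in(0,1]$.

A lattice Poisson process tosses a coin once every $g$ steps. A channel with $\Lambda=\{a,\infty\}$ and $0<a<1$ is a *deletion channel*: it misses each event with probability $a$ and raises no false alarms.

**Theorem 3.** *Let $F$ have finite mean, and let the channel be informative and noisy, with finite output alphabet. The causal states are finite if and only if one of the following holds:*

- *$F$ is lattice Poisson, in which case there are $g$ states;*
- *the channel is a deletion channel, $F$ has finite order, and $\deg(D-aN)=g$.*

*Suppose neither holds.*

*(a) If $\infty\in\Lambda$, the states are countably infinite.*

*(b) If $\infty\notin\Lambda$, and either $d=\infty$ or $L_*\notin\Lambda$, the states are continuous.*

*(c) Let $\infty\notin\Lambda$ and $d<\infty$, and let some output have ratio $L_*$. If $\deg(D-L_*N)\le g$, the states are countably infinite. Otherwise they are continuous, except possibly when the ratios of the other outputs are a zero of one of countably many nonzero polynomials. These polynomials depend only on $F$ and the alphabet size.*

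A binary detector with miss probability $a$ and false-alarm probability $b$ has ratios $a/(1-b)$ and $(1-a)/b$. These determine the channel. So for each $F$, Theorem 3 leaves at most countably many binary channels undecided, and for these it still shows that the states are not finite.

| Interevent distribution | $a=b=0$ (Ref. [1]) | $a>0$, $b=0$ | $b>0$ |
|---|---|---|---|
| Lattice Poisson | $g$ states | $g$ states | $g$ states |
| Other finite order | Finite if eventually $\Delta$-Poisson or of bounded support, else countably infinite | Finite if $\deg(D-aN)=g$, else countably infinite | Never finite; continuous if neither ratio is $L_*$ |
| Infinite order | Countably infinite | Countably infinite | Continuous |

**Table I.** Causal states for a binary detector, with outputs labeled so that $a+b<1$.

## V. The Simple Nonunifilar Source

The parametrized Simple Nonunifilar Source of Ref. [1] has

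$$G(x)=\frac{(1-\alpha)(1-\beta)x^2}{(1-\alpha x)(1-\beta x)},\qquad 0<\alpha,\beta<1 .$$

Observed exactly, it has infinitely many causal states. Here $d=2$, $g=1$, and

$$L_*=\frac{\alpha\beta}{(1-\alpha)(1-\beta)},\qquad D-L_*N=1-(\alpha+\beta)x .$$

Suppose $\alpha+\beta<1$, so that $L_*<1$, and delete each event with probability $a=L_*$. The surviving events form a renewal process with generating function

$$\frac{(1-a)G}{1-aG}=\frac{(1-\alpha-\beta)x^2}{1-(\alpha+\beta)x}.$$

This is a Markov chain with two causal states. Every other deletion probability in $(0,1)$ leaves infinitely many. For a binary detector with $b>0$, the states are countably infinite when one ratio equals $L_*$ and continuous otherwise.

A delayed version shows that the exceptions in Theorem 3(c) do occur. Let $G(x)=x^3/(4-3x)^2$, so that $d=3$, $g=1$, $L_*=0$, and $\deg D=2$. With $a=0$, the states are continuous for all but countably many $b$.

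Now take $b=8/27$. The two-dimensional space $SV$ contains $v(j)=\frac1{16}(j-2)(3/4)^{j-3}$, and $v(0)=-8/27$. Hence $T_1v\propto Sv-F$, which vanishes at every $j\ge1$. So $T_0T_1T_0$ has rank one on $V$. The word $010$ resets the observer, and the states are countable.

## VI. Conclusions

The classification of renewal causal states extends to all informative memoryless channels as a single rule: reduce the belief series modulo the minimal polynomial. Much of the noiseless picture turns out to be fragile. With false alarms in a binary detector, only lattice Poisson processes keep finitely many states. At infinite order, the counter is replaced by the full record of evidence.

We have not determined the exceptional channels in Theorem 3(c). Our results also concern exact prediction only, and give no bound on the memory needed for a given accuracy. Continuous time needs a new idea, since the unit disc becomes a half-plane, where a holomorphic function can have infinitely many zeros.

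## Appendix A: Causal Architecture

Throughout, fix a set $\Gamma$ of outputs with $K_0(\Gamma)\ne K_1(\Gamma)$. By the ergodic theorem, the frequency of $\Gamma$ in $Y_{-n:0}$ converges almost surely to

$$K_0(\Gamma)+\frac{K_1(\Gamma)-K_0(\Gamma)}{\mu+1}\neq K_0(\Gamma). \tag{A1}$$

**Proof of Lemma 1.** Given $B_0$, the future $Y_{0:}$ is independent of $Y_{:0}$. So $q_0$ determines the conditional law of the future.

Conversely, put $\phi(y)=(\mathbf 1_\Gamma(y)-K_0(\Gamma))/(K_1(\Gamma)-K_0(\Gamma))$. Then $\mathbb E[\phi(Y_t)\mid X]=X_t$, and so

$$\Pr(B_0\ge j\mid Y_{:0})=\mathbb E\Big[\prod_{t=0}^{j-1}(1-\phi(Y_t))\,\Big|\,Y_{:0}\Big].$$

Thus the law of the future determines $q_0$.

Conditioning on $A_t$ gives $q_t=f_t(S)F$. Finally, $B_{t+1}=B_t-1$ if $B_t>0$, and otherwise $B_{t+1}$ is a fresh draw from $F$. Bayes' rule gives Eq. (1). ∎

**Proof of Theorem 1.** (a) Write $f_0=\sum_n b_nx^n$, so that $b_n\ge0$. Put $\delta=|K_1(\Gamma)-K_0(\Gamma)|/(2\mu+2)$. Let $E_n$ be the event that the frequency of $\Gamma$ in $Y_{-n:0}$ differs from $K_0(\Gamma)$ by at least $\delta$.

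Given $A_0=n$, these $n$ outputs are i.i.d. with law $K_0$. For $w(n)>0$, Hoeffding's inequality [13] gives

$$\mathbb E[b_n\mathbf 1_{E_n}]=\frac{\Pr(A_0=n,\,E_n)}{w(n)}\le\frac{2e^{-2n\delta^2}}{\mu+1}.$$

With $R=e^{\delta^2}$, the sum $\sum_nR^nb_n\mathbf 1_{E_n}$ has finite mean and so is almost surely finite. By Eq. (A1), almost surely $E_n$ holds for all large $n$. Hence $\sum_nR^nb_n<\infty$.

(b) We have $\|S\|\le1$ on $\ell^1$. For any $\psi$ holomorphic on a disc of radius greater than one, the series $\psi(S)$ therefore converges in norm, and $\psi\mapsto\psi(S)$ is multiplicative. Put $\psi=f-f'$. By Lemma 1, the pasts are equivalent exactly when $\psi(S)F=0$.

If $\psi=mh$, then $\psi(S)F=h(S)m(S)F=0$.

Conversely, suppose $\psi(S)F=0$. We may assume $\psi\neq0$. Then $\psi$ has finitely many zeros in $|x|\le1$. Write $\psi=P\eta$, where $P$ is the monic real polynomial with those zeros, counted with multiplicity. The function $\eta$ is holomorphic in $|x|<R$ and has no zeros on some disc of radius greater than one. So $\eta(S)$ is invertible, and $P(S)F=0$. It follows that $d<\infty$ and that $m$ divides $P$. ∎

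The factorization in part (b) is a classical device. Part (a) is analogous to the exponential decay of excursion lengths in the localized phase of disordered pinning models [14], whose partition functions obey the same recursion as Eq. (A2) below.

**Proof of Theorem 2.** Infinite order implies $w(n)>0$ for all $n$. Bayes' rule gives, almost surely for every $t$,

$$c_t\,f_{t+1}(x)=k_1(Y_t)\,q_t(0)+k_0(Y_t)\,x f_t(x), \tag{A2}$$

with a normalizing constant $c_t>0$. By Theorem 1, it suffices for part (a) to show that $f_0$ and the record determine each other.

*The series determines the record.* Since $f_t\ne0$, the series $f_{t+1}$ is constant exactly when $k_0(Y_t)=0$, that is, when $Z_t=\infty$. Otherwise

$$\frac{f_{t+1}(x)-f_{t+1}(0)}{x}=\frac{k_0(Y_t)}{c_t}\,f_t(x).$$

The coefficients of $f_t$, weighted by $w$, sum to one. So this identity determines both $f_t$ and $k_0(Y_t)/c_t$.

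From $f_t$ we obtain $q_t(0)$, and so we learn whether $Z_t$ is blank. If it is not, then $Z_t=c_tf_{t+1}(0)/(k_0(Y_t)q_t(0))$. Repeating this for $t=-1,-2,\dots$ recovers the record.

*The record determines the series.* If $\tau$ exists, then $f_{\tau+1}=1$. For $\tau<t<0$, Eq. (A2) gives $f_{t+1}\propto Z_tq_t(0)+xf_t$, where the first term is zero at a blank. This determines $f_0$.

For the remaining pasts, we show that $f_0$ is almost surely a function of $Z_{:0}$. The densities of $K_0$ and $K_1$ with respect to $K_0+K_1$ are functions of $L$. So the two laws share a conditional law of the output given $L$.

Using i.i.d. seeds $\xi_t$ independent of $(X,Y)$, define new outputs $Y'_t$. If $Z_t$ is blank, draw $Y'_t$ from $K_0$. Otherwise draw it from the shared conditional law given $L=Z_t$.

Whether $Z_t$ is blank depends only on $Y_{:t}$, and $X_t=0$ almost surely at a blank. Hence, given $(X,Y_{:t},\xi_{:t})$, the output $Y'_t$ has law $K_{X_t}$. So $(X,Y')$ has the same law as $(X,Y)$.

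Fix $n$ and put $\pi(Y_{:0})=\Pr(A_0=n\mid Y_{:0})$. Since $Y'_{:0}$ is a function of $Y_{:0}$ and independent seeds,

$$\pi(Y'_{:0})=\Pr(A_0=n\mid Y'_{:0})=\mathbb E[\pi(Y_{:0})\mid Y'_{:0}].$$

The variables $\pi(Y'_{:0})$ and $\pi(Y_{:0})$ have the same second moment, so they are equal almost surely. Thus $\pi(Y_{:0})$ is a function of $(Z_{:0},\xi)$. As $\xi$ is independent of $Y$,

$$\pi(Y_{:0})=\mathbb E[\pi(Y_{:0})\mid Z_{:0},\xi]=\mathbb E[\pi(Y_{:0})\mid Z_{:0}].$$

This proves part (a).

(b) If $F$ is everywhere positive, then $q_t(0)=(f_t(S)F)(0)>0$.

Suppose instead that $g=1$ and $0<L<\infty$. Almost surely $X_{-n}=1$ for some $n$ with $u(n)>0$, and then $q_{-n}(0)>0$. Since $k_0$ and $k_1$ are positive, Eq. (1) bounds $q_0(0)$ below by a positive multiple of $q_{-n}(0)u(n)$. By stationarity there are no blanks.

If $L$ is also finite and one-to-one, the record determines $Y_{:0}$. ∎

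**Proof of Corollary 1.** Define $f$ as before, but condition on a word of length $M$. It arises from $1/((\mu+1)(1-x))$ by $M$ steps of Eq. (A2). So $(1-x)f$ is a polynomial and $f$ has bounded coefficients. The series $f(S)F$ converges because $\sum_n\|S^nF\|_1=\mu+1$.

If two words give the same law of the future, then the polynomial $(1-x)(f-f')$ annihilates $F$, and so it is zero. Inverting Eq. (A2) $M$ times, as above, recovers the word. ∎

## Appendix B: The Number of Causal States

We assume the hypotheses of Theorem 3. For finite $L$, put $T(L)q=Sq+Lq(0)F$. Then $T_y=k_0(y)T(L(y))$ whenever $L(y)<\infty$. For a word $\omega$, let $T_\omega$ apply the operators of its letters in order. The probability of $\omega$ from state $q$ is $\|T_\omega q\|_1$.

A sequence has *phase* $i$ if it is supported on indices congruent to $i$ modulo $g$. The sequence $S^nF$ has phase $-1-n$. So $V$ is the direct sum of its $g$ phase components, and every $T(L)$ lowers the phase by one.

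**Lemma 2.** *(i) Either $\nu$ is purely atomic or it has no atoms. (ii) Almost every state has a phase, and every phase occurs. (iii) If $\nu$ is purely atomic, the span of its atoms contains $V$. It equals $V$ when $d<\infty$.*

*Proof.* (i) If $q$ is an atom, then $T_yq$ is zero or a multiple of an atom. So the event that $q_0$ is an atom is almost surely shift invariant. Ergodicity gives it probability zero or one.

(ii) Along each of the $g-1$ cosets without events, $\Gamma$ has limiting frequency $K_0(\Gamma)$. By Eq. (A1), its frequency along the remaining coset is different. So $Y_{:0}$ determines $B_0$ modulo $g$. By stationarity, every residue occurs.

(iii) Let $W$ be the span of the atoms. Two outputs have different ratios, so Eq. (1) gives $Sq\in W$ and $q(0)F\in W$ for each atom $q$. Some atom has $q(0)>0$. Hence $V\subseteq W$. If $d<\infty$, then $V$ is closed, so every state $f_0(S)F$ lies in $V$. ∎

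**Lemma 3.** *Let $d<\infty$. On $V$, for finite $L$,*

$$\det(I-xT(L))=D-LN,\qquad \sum_{t\ge0}(T(L)^tF)(0)\,x^{t+1}=\frac{N}{D-LN}. \tag{B1}$$

*The operator $T(L)$ is invertible unless $L=L_*$. The space $U_L=T(L)^dV$ has dimension $\deg(D-LN)$, shared equally among the phases. Finally, $d\ge g$, with equality exactly when $F$ is lattice Poisson.*

*Proof.* Put $\tilde D=\det(I-xS)$ on $V$. We have $x((I-xS)^{-1}F)(0)=G(x)$. The formulas for a rank-one perturbation then show that the determinant in Eq. (B1) is $\tilde D(1-LG)$ and the sum is $G/(1-LG)$. In particular, $\tilde D$ and $\tilde DG$ are polynomials of degree at most $d$.

Let $d'=\max(\deg N,\deg D)$. Comparing coefficients in $DG=N$ shows that $x^{d'}D(1/x)$ annihilates $F$, so $d'\ge d$. Therefore $\tilde D=D$ and $d'=d$, which is Kronecker's classical theorem. This proves Eq. (B1). It also shows that $\deg(D-LN)<d$ exactly when $L=L_*$.

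The degree of $\det(I-xT(L))$ counts the nonzero eigenvalues, so it equals $\dim U_L$. The operator $T(L)$ is invertible on $U_L$ and cycles its phase components, so these have equal dimensions.

Finally, $G$ is a function of $x^g$. By uniqueness of lowest terms, so are $N$ and $D$. Thus $d\ge g$. Since $G(0)=0$ and $G(1)=1$, equality gives exactly the form in Definition 4. ∎

The next lemma uses asymptotic synchronization, an idea developed for finite machines by Travers and Crutchfield [15].

**Lemma 4.** *Suppose $\nu$ is purely atomic, and let $q,q'$ be atoms of the same phase. Then for some word $\omega$, the sequences $T_\omega q$ and $T_\omega q'$ are nonzero and proportional.*

*Proof.* Let $P_q$ be the law of the future outputs from $q$. Because the phases agree, there is a time $t$ at which an event has positive probability from both states. Because the channel is noisy, some output $y$ has $k_0(y)k_1(y)>0$.

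Let $P^\circ$ be the law of $t+1$ copies of $y$ followed by a sample from $P_F$. Then $P_q\ge\varepsilon P^\circ$ and $P_{q'}\ge\varepsilon P^\circ$ for some $\varepsilon>0$.

The state is a discrete function of the past. By martingale convergence and stationarity, there are functions $\varphi_n$ with $\Pr(\varphi_n(Y_{0:n})\neq q_n)\to0$.

Condition on $q_0=q$, an event of positive probability. We find that, with $P_q$-probability tending to one, $T_{Y_{0:n}}q$ is a positive multiple of $\varphi_n(Y_{0:n})$. The same holds for $q'$ under $P_{q'}$. So both statements hold with $P^\circ$-probability tending to one. Any word for which both hold will do. ∎

**Lemma 5.** *Suppose the states are finite. Then $d<\infty$, and:*

*(i) $\deg(D-LN)=g$ for every $L\in\Lambda\cap(0,\infty)$;*

*(ii) if $0\in\Lambda$, then $L_*\notin(0,\infty)$.*

*Proof.* Lemma 2(iii) gives $d<\infty$. Let $T=T(L)$ for some $L\in\Lambda$, where either $0<L<\infty$, or $L=0$ and $S$ is invertible on $V$. In both cases $T$ sends each atom to a positive multiple of an atom. So there are $n\geq1$ and $t_0$ such that every atom $q$ satisfies

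$$T^{t+n}q=\lambda_qT^tq\qquad(t\ge t_0)$$

for some $\lambda_q>0$. Let $\rho$ be the spectral radius of $T$ on $V$. Clearly $\lambda_q\le\rho^n$. We show equality, using that $T$ is a positive operator and $T\ge S$.

If $L>0$, choose $j$ with $q(j)>0$. Then $T^{j+1+i}q\ge Lq(j)S^iF$ for all $i\ge0$. If $L=0$, the formula $q=f_0(S)F$ gives $q\ge\varepsilon S^jF$ for some $j$ and $\varepsilon>0$. Hence $T^iq\ge\varepsilon S^{i+j}F$, and the sequences $S^{i+j}F$ span $V$ because $S$ is invertible.

In either case, $V$ is spanned by nonnegative sequences that are each dominated by a multiple of some $T^iq$. So $\|T^tv\|_1=O(\lambda_q^{t/n})$ for all $v\in V$, and $\lambda_q=\rho^n$. Since the atoms span $V$,

$$T^{t+n}=\rho^nT^t\quad\text{on }V\qquad(t\ge t_0). \tag{B2}$$

(i) By Eqs. (B1) and (B2), $(1-\rho^nx^n)N/(D-LN)$ is a polynomial. As $N$ and $D-LN$ are coprime, the roots of $D-LN$ are simple and lie on one circle about the origin.

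The function $G$ is rational with nonnegative coefficients, and $G(0)=0$. By Pringsheim's theorem, it tends to infinity as $x$ increases to its radius of convergence, which may be infinite. So $LG(r)=1$ for some $r>0$ inside the disc of convergence, and the circle is $|x|=r$.

On this circle, the equality case of the triangle inequality shows that $G(x)=G(r)$ exactly when $x^g=r^g$. So there are $g$ roots.

(ii) Suppose $0\in\Lambda$ and $L_*\in(0,\infty)$. Then $S$ is invertible, and Eq. (B2) gives $S^nF=\rho^nF$. Hence

$$G(x)=\frac{\sum_{j<n}F(j)x^{j+1}}{1-\rho^nx^n},\qquad G(\infty)=-\frac{F(n-1)}{\rho^n}\le0 .$$

This contradicts $L_*\in(0,\infty)$. ∎

**Proof of Theorem 3.** *Finiteness.* If $F$ is lattice Poisson, each phase component of $V$ is a line. By Lemma 2(ii), there are exactly $g$ states.

For a deletion channel, every state is a normalized $T(a)^jF$, where $j$ counts the outputs since the last certain event. If $\deg(D-aN)=g$, those with $j\ge d$ lie on the $g$ phase lines of $U_a$. So the states are finite.

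Conversely, suppose the states are finite and $F$ is not lattice Poisson. Then $g<d<\infty$. By Lemmas 3 and 5(i), every ratio in $(0,\infty)$ equals $L_*$, and $\deg(D-L_*N)=g$. Such a ratio exists because the channel is noisy. By Lemma 5(ii), $0\notin\Lambda$.

An informative channel has at least two ratios, so $\Lambda=\{L_*,\infty\}$. The outputs of ratio $L_*$ have $K_0$-mass one and $K_1$-mass $L_*$, so $L_*<1$. This is the stated deletion channel.

For the rest of the proof, the states are not finite. By Lemma 2(i), it suffices in each case to decide whether $\nu$ has an atom.

(a) An output of ratio $\infty$ leads to the state $F$, which is therefore an atom.

(b) Suppose $\nu$ is purely atomic and $d=\infty$. Since $\infty\notin\Lambda$, the proof of Theorem 2 shows that $q_t$ is a fixed function of $q_{t+1}$. By stationarity, $\nu(\{q_t\})\ge\nu(\{q_{t+1}\})$. So the sequence $q_0,q_{-1},q_{-2},\dots$ visits only atoms of mass at least $\nu(\{q_0\})$, and there are finitely many of these. By the ergodic theorem it visits every atom. The states are then finite, a contradiction.

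Suppose next that $\nu$ is purely atomic, $d<\infty$, and $L_*\notin\Lambda$. Every $T_\omega$ is then injective on $V$. By Lemma 4, there is at most one atom of each phase. This is again a contradiction.

(c) Let $y_*$ have ratio $L_*$. Put $T_*=T(L_*)$, $U=U_{L_*}$, and $e=\deg(D-L_*N)=\dim U$.

First suppose $e\le g$. We claim that some $T_*^jV$ is nonzero and has at most one dimension in each phase. If $e=g$, take $j=d$. Otherwise $e=0$ and $T_*$ is nilpotent. This forces $L_*=0$, because for $L>0$ the operator $T(L)$ annihilates no nonzero nonnegative sequence. Then $F$ has largest count $d-1$, and $S^{d-1}V$ is a line, so we take $j=d-1$.

The stationary law $w/(\mu+1)$ of $B_0$ dominates a multiple of every $S^nF$. Since $T_*^jV\ne0$, the word $y_*^j$ has positive probability. After this word, the state takes at most $g$ values. So $\nu$ has an atom.

Now suppose $e>g$. For each word $\omega=y_1\cdots y_n$, consider

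$$\det\Big(T_*^d\,T(L(y_n))\cdots T(L(y_1))\,\Big|_U\Big).$$

This is a polynomial in the ratios of the outputs other than $y_*$. It is not the zero polynomial, because setting every ratio to $L_*$ gives a power of $\det(T_*|_U)\neq0$.

Suppose none of these countably many polynomials vanishes at the given channel. Then every $T_\omega$ is injective on $U$. If $\nu$ were purely atomic, its atoms would span $V$. Their images under $T_*^d$ would span $U$, and each nonzero image is a multiple of an atom. By Lemma 4, however, $U$ contains at most one atom of each phase. This gives $e\le g$, a contradiction. ∎
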